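\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{Trace}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Monotonicity of linear $L^2$-boosting algorithms\\ in the learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
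\maketitle

\begin{abstract}
Users of gradient boosting rely on the rule that a smaller learning rate may improve predictions and almost never harms them. We prove this rule for $L^2$-boosting with randomized linear base learners, and we show where it ends. When the iterations follow a Poisson clock, the predictor is a martingale indexed by the learning rate and started at the vanishing learning rate limit of \cite{DE20}. The expected test error is therefore monotone in the learning rate, for every data set, convex loss and test distribution. For the usual algorithm with optimal stopping, fixed covariates and stable symmetric learners, lowering the rate from $\lambda$ multiplies the mean squared error by at most $(1-\lambda)^{-4}$, whereas the possible gain is unbounded. We find the best constant for the passage to the limit and prove a related bound under subsampling. Without stability the rule can be reversed. We compute the exact convergence exponent of boosted kernel and nearest neighbour smoothers at every learning rate, and it strictly deteriorates as the rate decreases unless the kernel is positive definite. In particular, the limit of stochastic boosting with the nearest neighbour rule has the minimax exponent if and only if the dimension is at most two.
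\end{abstract}

\noindent
\textbf{Keywords:} boosting, shrinkage, convex order, martingale, early stopping, nearest neighbours.\\
\textbf{Mathematics subject classification:} 62G08, 60E15, 60G44.

\tableofcontents

\section{Introduction}
Gradient boosting \citep{F01} builds a predictor by repeatedly fitting a weak learner to residuals. Two devices are standard in its implementations: each fit is shrunk by a learning rate, and each fit is randomized, for instance by subsampling \citep{F02}. The number of iterations is known to govern a bias/variance trade-off \citep{BY03}. The learning rate is believed to involve no statistical trade-off at all. \cite{R07} advises that smaller values are nearly always better, computing time being the only price, and \cite{BH07} report that accuracy with a small rate has been found empirically to be
\begin{quote}
\textit{``potentially better and almost never worse''.}
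\end{quote}

This rule led \cite{DE20} to construct the vanishing learning rate limit for linear base learners, and \cite{DD21} did the same for softmax regression trees. These results control the distance between the algorithm and its limit, but they do not say which of the two predicts better. Other works give partial information. Least squares stochastic gradient descent is dominated by its mean, which is gradient descent with the same step \citep{Z22}. The role of the learning rate has been analysed in high-dimensional models \citep{SS26}. Averages of exchangeable predictors improve monotonically with their size, but boosting is not of this form, as \cite{MG23} point out. We know of no earlier result that orders two learning rates on an arbitrary data set.

We consider observations $(x_i,Y_i)_{1\leq i\leq n}$ in $[0,1]^p\times\R$ from the model
\begin{equation}\label{eq:model}
Y_i=f(x_i)+\varepsilon_i,
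\end{equation}
with i.i.d.\ centered errors of variance $\sigma^2>0$. The base learner $L(x;y,\xi)$ is linear in the response vector $y\in\R^n$ and may use an auxiliary random variable $\xi$. Boosting with learning rate $\lambda\in(0,1]$ is the recursion
\begin{equation}\label{eq:boost}
\hat F_0^\lambda=\bar Y_n,\qquad
\hat F_{m+1}^\lambda=\hat F_m^\lambda+\lambda L\big(\,\cdot\,;(Y_i-\hat F_m^\lambda(x_i))_{1\leq i\leq n},\xi_{m+1}\big),
\end{equation}
where the $\xi_m$ are i.i.d.\ and independent of the data. We write $\hat F_t$ for the limit of $\hat F^\lambda_{[t/\lambda]}$ as $\lambda\to0$.

Our aim is to decide whether the rule holds for this algorithm and what ``almost'' means. The answer has three parts. First, the rule holds without exception if the number of iterations is Poisson with mean $t/\lambda$. The reason is an exact identity: boosting with a small rate is a conditional expectation of boosting with a larger rate. Second, the Poisson clock can be removed at a small and universal cost. For symmetric learners with eigenvalues in $[0,1]$, the optimally stopped mean squared error satisfies
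\[
\mse^*(\lambda')\leq(1-\lambda)^{-4}\,\mse^*(\lambda),\qquad 0\leq\lambda'\leq\lambda<1,
\]
whatever the sample size, the regression function and the noise level. No bound holds in the other direction. Third, the rule fails for unstable learners, even at the level of convergence rates. With $k$ nearest neighbours and a twice differentiable function of one variable, the best error is about $n^{-0.8}$ for $\lambda=1$, but only about $n^{-0.657}$ in the limit $\lambda\to0$.

As in \cite{DE20}, linearity excludes trees with greedy splits. The first part covers any test distribution, while the other two concern the test error with fixed covariates.

Section~\ref{sec:martingale} establishes the martingale property and its consequences (Theorem~\ref{thm:martingale}). Section~\ref{sec:stopped} treats optimal stopping, for symmetric learners (Theorem~\ref{thm:symmetric}) and for subsampled kernel learners (Theorem~\ref{thm:subsampling}). Section~\ref{sec:unstable} shows that stability is necessary (Proposition~\ref{prop:stability}) and gives the exact exponents for local smoothers (Theorem~\ref{thm:exponent}). The proofs are in Section~\ref{sec:proofs}.

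\section{Convex order in the learning rate}\label{sec:martingale}
\subsection{Framework}
In this section the data are fixed and expectations refer to the randomness of the algorithm. The following hypothesis, which is that of \citet[Section~3]{DE20}, is in force throughout the paper.

\begin{assumption}\label{ass:linear}
The variable $\xi$ takes values in a finite set $\Xi$, and
\[
L(x;y,\xi)=\sum_{j=1}^n y_j\,g_j(x,\xi)
\]
for bounded measurable functions $g_j(\cdot,\xi)$ that may depend on $(x_i)_{1\leq i\leq n}$.
\end{assumption}

It covers splines, kernel smoothers and nearest neighbours, with or without subsampling of rows or columns. It also covers trees split at random on a grid, and stochastic gradient descent for least squares. The iterates stay in the finite dimensional space $\mathcal F$ spanned by the constants and the $g_j(\cdot,\xi)$. One step is the map
\[
\Phi_\xi^\lambda(F)=F+\lambda\sum_{j=1}^n(Y_j-F(x_j))\,g_j(\cdot,\xi),\qquad F\in\mathcal F.
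\]
\cite{DE20} prove that $\hat F^\lambda_{[t/\lambda]}$ converges in quadratic mean to the solution of
\begin{equation}\label{eq:ode}
\hat F_t'=\sum_{j=1}^n(Y_j-\hat F_t(x_j))\,\E[g_j(\cdot,\xi)],\qquad \hat F_0=\bar Y_n.
\end{equation}

A \emph{test error} is any convex function $\err:\mathcal F\to[0,\infty)$. The main example is $\err(F)=\int c(y,F(x))\,P(\rmd x,\rmd y)$ for a loss $c$ that is convex in its second argument. The distribution $P$ need not be related to the training data.

\subsection{Thinning}
A small step is the average of a large step and of no step. By linearity, this observation extends to the whole trajectory.

\begin{proposition}\label{prop:thinning}
Let $0<\lambda'\leq\lambda$ and $\theta=\lambda'/\lambda$, and let $B_1,\ldots,B_m$ be independent Bernoulli variables with mean $\theta$.
\begin{enumerate}
\item[i)] For every fixed sequence $\xi_1,\ldots,\xi_m$,
\[
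\hat F_m^{\lambda'}=\E_B\big[\Phi_{\xi_m}^{\lambda B_m}\circ\cdots\circ\Phi_{\xi_1}^{\lambda B_1}(\bar Y_n)\big].
\]
\item[ii)] For every test error,
\[
\E[\err(\hat F_m^{\lambda'})]\leq\sum_{k=0}^m\binom mk\theta^k(1-\theta)^{m-k}\,\E[\err(\hat F_k^{\lambda})].
\]
\end{enumerate}
\end{proposition}

Thus the error curve at any smaller rate lies below a local average of the error curve at rate $\lambda$. Around iteration $k$ the average is taken over a window of order $\sqrt k$ at most. A smaller rate can therefore be noticeably worse only if the curve at rate $\lambda$ has a sharp minimum.

\begin{remark}
Point $i)$ does not depend on how the sequence was chosen. It shows that a least squares boosted ensemble of greedy trees is exactly an average of ensembles with a larger rate, refitted on random subsequences of its own partitions. Point $ii)$ does not extend in this way, since a greedy run with the larger rate would choose other partitions.
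\end{remark}

\subsection{A martingale indexed by the learning rate}
For $\lambda>0$, let $G_t^\lambda=\hat F^\lambda_N$, where $N$ is an independent Poisson variable with mean $t/\lambda$. Let $G_t^0=\hat F_t$.

\begin{theorem}\label{thm:martingale}
Let $t\geq0$ and let $\err$ be a test error.
\begin{enumerate}
\item[i)] The predictors $(G_t^\lambda)_{0\leq\lambda\leq1}$ can be constructed on one probability space so as to form a martingale in $\lambda$.
\item[ii)] The function $\lambda\mapsto\E[\err(G_t^\lambda)]$ is non-decreasing. In particular, it is minimal at the vanishing learning rate limit.
\item[iii)] If $G_t^{\lambda,1},\ldots,G_t^{\lambda,r}$ are independent copies of $G_t^\lambda$, then
\[
\E\big[\err(G_t^{\lambda/r})\big]\leq\E\Big[\err\Big(\frac1r\sum_{k=1}^rG_t^{\lambda,k}\Big)\Big].
\]
\item[iv)] For the square loss, $\E[\err(G_t^\lambda)]=\err(\hat F_t)+\sum_{k\geq1}a_k(t)\lambda^k$ with all $a_k(t)\geq0$.
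\end{enumerate}
\end{theorem}

The two sides of $iii)$ use the same expected number of base learners, so a given budget is better spent on shrinkage than on averaging independent runs. By $iv)$, dividing the rate by ten divides the excess over $\err(\hat F_t)$ by at least ten. No stability or commutation property is required.

The ingredients have classical relatives. For a deterministic learner, the identity in Proposition~\ref{prop:thinning} is Euler's summation method, and Poisson averages of a convex function of one variable are known to be monotone \citep{CS64}. Residual networks are expanded over subsets of their layers in \cite{VWB16}. Poisson clocks are used for stochastic gradient descent in \cite{E21} and \cite{P21}.

\section{Optimally stopped boosting}\label{sec:stopped}
\subsection{Framework}
We return to a deterministic number of iterations. Expectations now include the noise in \eqref{eq:model}, and functions are identified with their vectors of values at the design points. With $\|u\|_n^2=n^{-1}\sum_iu_i^2$, set
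\[
\mse(\lambda,m)=\E\|\hat F_m^\lambda-f\|_n^2,\qquad \mse^*(\lambda)=\inf_{m\geq0}\mse(\lambda,m).
\]
This is the expected test error with fixed covariates, minus $\sigma^2$. For $\lambda=0$, it is always understood that $\hat F_m^\lambda$ is replaced by $\hat F_t$ and that the infimum is over $t\geq0$. We also write
\[
S_\xi=(g_j(x_i,\xi))_{1\leq i,j\leq n},\qquad S=\E[S_\xi],\qquad \ell(\lambda)=\frac{-\log(1-\lambda)}{\lambda},\qquad \ell(0)=1.
\]

\subsection{Symmetric base learners}
\begin{assumption}\label{ass:symmetric}
Each $S_\xi$ is symmetric, has its eigenvalues in $[0,1]$ and satisfies $S_\xi1_n=1_n$.
\end{assumption}

Examples are least squares on a random set of features with an intercept, trees whose splits ignore the responses, and smoothing splines in a randomly chosen covariate. The matrices $S_\xi$ need not commute.

\begin{theorem}\label{thm:symmetric}
Let Assumption~\ref{ass:symmetric} hold and let $0<\lambda<1$.
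\begin{enumerate}
\item[i)] For all $\lambda'\in[0,\lambda]$, we have $\mse^*(\lambda')\leq(1-\lambda)^{-4}\,\mse^*(\lambda)$.
\item[ii)] Over all sample sizes, learners satisfying the assumption, regression functions and noise levels,
\[
\sup\frac{\mse^*(0)}{\mse^*(\lambda)}=\ell(\lambda)^2=1+\lambda+O(\lambda^2),\qquad \inf\frac{\mse^*(0)}{\mse^*(\lambda)}=0.
\]
\end{enumerate}
\end{theorem}

This asymmetry is the precise content of the practitioners' rule. Starting from $\lambda=0.01$, no smaller rate increases the error by more than $4.2\%$ and the limit increases it by at most $1.01\%$, while the error may fall by an arbitrarily large factor. By $ii)$, the form $1+O(\lambda)$ of the bound in $i)$ cannot be improved. We do not claim that the exponent $4$ is optimal.

\subsection{Subsampled kernel learners}
Subsampling the observations destroys the symmetry of $S_\xi$. For kernel methods the following structure remains, where $\preceq$ is the usual order on symmetric matrices.

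\begin{assumption}\label{ass:kernel}
We have $S_\xi=\mathbf KM_\xi$ with $\mathbf K\succeq0$ and $M_\xi\succeq0$ such that $M_\xi\mathbf KM_\xi\preceq M_\xi$. The matrix $M=\E[M_\xi]$ is invertible.
\end{assumption}

Let $\mse_M$ and $\mse_M^*$ be defined as above, with $\|u\|_n^2$ replaced by $u^TMu$.

\begin{example}
Let $\mathbf K$ be the Gram matrix of a positive definite kernel $\mathcal K$ with $\mathcal K(x,x)\leq1$, and let $\xi$ be a uniform subsample of any size $q\geq1$. The learner $q^{-1}\sum_{i\in\xi}y_i\mathcal K(\cdot,x_i)$ has $M_\xi=P_\xi/q$, where $P_\xi$ is the coordinate projection. The assumption holds because $\tr(P_\xi\mathbf KP_\xi)\leq q$. Here $M=I/n$, so that $\mse_M=\mse$. For kernel ridge regression with penalty $\nu$ on the subsample, $M_\xi$ is $(\mathbf K_{\xi\xi}+q\nu I)^{-1}$ padded with zeros. Then $\mse_M$ lies between $\mse/(1+\nu)$ and $\mse/\nu$.
\end{example}

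\begin{theorem}\label{thm:subsampling}
Let Assumption~\ref{ass:kernel} hold and let $0<\lambda<1$.
\begin{enumerate}
\item[i)] We have $\mse_M^*(0)\leq\ell(\lambda)^2\,\mse_M^*(\lambda)$.
\item[ii)] There are universal constants $\eta_0,C>0$ such that, if $\lambda\log(m+2)\leq\eta_0$, then for all $\lambda'\in[0,\lambda]$
\[
\mse_M^*(\lambda')\leq\Big(1+C\sqrt{\lambda\log(m+2)}\Big)\,\mse_M(\lambda,m).
\]
\end{enumerate}
\end{theorem}

\section{Unstable base learners}\label{sec:unstable}
\subsection{Stability is necessary}
\cite{DE20} call the algorithm stable when $\hat F_t$ stays bounded as $t\to\infty$, which fails if $S$ has a negative eigenvalue. One might expect early stopping to make this defect harmless. It turns out to decide whether the rule holds.

\begin{proposition}\label{prop:stability}
Consider a deterministic learner such that $S$ is symmetric, $S\preceq I$, $S1_n=1_n$, and $S$ has a positive eigenvalue on $1_n^\perp$. Let $0\leq\lambda'<\lambda<1$. The ratio $\mse^*(\lambda')/\mse^*(\lambda)$ is bounded over all $f$ and $\sigma$ if and only if $S$ has no negative eigenvalue.
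\end{proposition}

\subsection{Exact exponents for local smoothers}
We now measure this effect for classical learners. Let the design points $X_1,\ldots,X_n$ be i.i.d.\ uniform on the torus $\mathbb T^p=\R^p/\mathbb Z^p$, with distance $|x-y|$. Errors are computed conditionally on the design. Let $\omega_p$ be the volume of the unit ball of $\R^p$. We consider three families of deterministic learners, each with a scale $h$ and a profile $K$.
\begin{enumerate}
\item[a)] The Nadaraya--Watson smoother, with weights proportional to $K(|x-X_j|/h)$. Here $K\geq0$ is non-increasing, $K(r)=O(e^{-r})$ and $\int_{\R^p}K(|z|)\,\rmd z=1$.
\item[b)] The average over the $k$ nearest neighbours, with $k=n\omega_ph^p$ and $K=\omega_p^{-1}\mathbf 1_{[0,1]}$.
\item[c)] The nearest neighbour rule on a uniform subsample of size $q=h^{-p}$, averaged over all subsamples \citep{BCG10}, with $K(r)=\exp(-\omega_pr^p)$.
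\end{enumerate}
The instability of a family is measured by
\[
c_K=-\inf_{w\in\R^p}\hat K(w)\geq0,\qquad \hat K(w)=\int_{\R^p}K(|z|)\cos(2\pi w\cdot z)\,\rmd z.
\]

For $\beta>0$ and $d=\lceil\beta\rceil$, let $\mathcal H^\beta$ be the unit H\"older ball on $\mathbb T^p$: the derivatives of order at most $d-1$ are bounded by $1$, and those of order $d-1$ are $(\beta-d+1)$-H\"older with constant $1$. The minimax rate on this ball is $n^{-2\beta/(2\beta+p)}$ \citep{S82}. We tune both the scale and the number of iterations:
\[
\mathcal R_n(\lambda)=\inf_{h\leq h_0}\ \inf_{m\geq0}\ \sup_{f\in\mathcal H^\beta}\mse(\lambda,m).
\]
Here $h_0>0$ is a small constant that depends only on $K$ and $p$.

\begin{theorem}\label{thm:exponent}
For each of the three families, all $\beta>0$ and all $\lambda\in[0,1]$,
\[
-\frac{\log\mathcal R_n(\lambda)}{\log n}\longrightarrow\gamma(\lambda)=\frac{2\beta}{2\beta+p}\cdot\frac1{1+\vartheta(\lambda)}\qquad\text{in probability},
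\]
where
\[
\vartheta(\lambda)=\frac{\log(1+\lambda c_K)}{-\log(1-\lambda)},\qquad\vartheta(0)=c_K,\qquad\vartheta(1)=0.
\]
If $c_K=0$, every learning rate gives the minimax exponent. If $c_K>0$, the exponent is strictly increasing in $\lambda$ and is minimax only for $\lambda=1$.
\end{theorem}

\cite{CHM08} showed that boosting nearest neighbours, or kernels that are not positive definite, can diverge as $m\to\infty$. \cite{PLH09} showed that the Nadaraya--Watson smoother boosted with $\lambda=1$ attains minimax rates. Theorem~\ref{thm:exponent} quantifies what lies between these two facts. With shrinkage, of order $\log n$ iterations are needed to fit even the smoothest components of $f$, and meanwhile the unstable components grow by a power of $n$.

By Equation~\eqref{eq:ode}, family c) with $\lambda=0$ is the limit of Friedman's stochastic algorithm applied to the nearest neighbour rule.

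\begin{corollary}\label{cor:dimension}
The vanishing learning rate limit of stochastic boosting with the nearest neighbour rule, with optimal stopping time and optimal subsample size $q\geq h_0^{-p}$, has the minimax exponent on $\mathcal H^\beta$ if and only if $p\leq2$.
\end{corollary}

\subsection{Numerical illustration}
The table gives $\gamma(\lambda)$ for $p=1$ and $\beta=2$. Most of the loss is already present at $\lambda=0.5$.
\begin{center}
\begin{tabular}{l|c|cccc}
Base learner & $c_K$ & $\lambda=1$ & $\lambda=0.5$ & $\lambda=0.1$ & $\lambda\to0$\\ \hline
Gaussian kernel & $0$ & $0.800$ & $0.800$ & $0.800$ & $0.800$\\
Epanechnikov kernel & $0.086$ & $0.800$ & $0.754$ & $0.740$ & $0.737$\\
$k$ nearest neighbours & $0.217$ & $0.800$ & $0.696$ & $0.664$ & $0.657$
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs for Section~\ref{sec:martingale}}

\begin{proof}[Proof of Proposition~\ref{prop:thinning}]
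Let $H_0=\bar Y_n$ and $H_k=\Phi_{\xi_k}^{\lambda B_k}(H_{k-1})$. The quantity $\Phi_\xi^\lambda(F)$ is affine in $\lambda$ and in $F$ separately, and $B_k$ is independent of $H_{k-1}$. Hence
\[
\E_B[H_k]=\E_B[\Phi_{\xi_k}^{\lambda'}(H_{k-1})]=\Phi_{\xi_k}^{\lambda'}(\E_B[H_{k-1}]),
\]
and $i)$ follows by induction. Now take the $\xi_k$ i.i.d.\ and independent of the $B_k$. Jensen's inequality gives $\E[\err(\hat F_m^{\lambda'})]\leq\E[\err(H_m)]$. Since $\Phi_\xi^0$ is the identity, the law of $H_m$ given $\sum_jB_j=k$ is that of $\hat F_k^\lambda$. This proves $ii)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:martingale}]
Represent $F$ by the vector $Z=(F,1)$ in a basis of $\mathcal F\times\R$. Then $\Phi_\xi^\lambda$ acts as $I-\lambda\mathcal S_\xi$ for a matrix $\mathcal S_\xi$ that does not depend on $\lambda$. Let $\mathcal S=\E[\mathcal S_\xi]$ and $Z_t^\lambda=(G_t^\lambda,1)$. The norm of $Z_t^\lambda$ is at most exponential in the number of steps, so all its moments are finite. By \eqref{eq:ode},
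\begin{equation}\label{eq:mean}
\E[Z_t^\lambda]=\E[(I-\lambda\mathcal S)^N]Z_0=e^{-t\mathcal S}Z_0=(\hat F_t,1).
\end{equation}

\smallskip\noindent\textit{Points $i)$ and $ii)$.}
Take a Poisson process of points $(\tau,u)$ in $[0,t]\times(0,\infty)$ with Lebesgue intensity, and mark the points with i.i.d.\ copies of $\xi$. To construct $G_t^\lambda$, apply $\Phi_\xi^\lambda$ for each point with $u\leq1/\lambda$, in increasing order of $\tau$. Let $\mathcal G_\lambda$ be generated by the marked points with $u>1/\lambda$ and by the pairs $(\tau,\xi)$ of the other points. Let $\mathcal G_0$ be trivial. These $\sigma$-fields increase with $\lambda$, and $G_t^\lambda$ is $\mathcal G_\lambda$-measurable.

Let $0<\lambda'\leq\lambda$. Given $\mathcal G_{\lambda'}$, the coordinates $u$ of the points used by $G_t^{\lambda'}$ are i.i.d.\ uniform on $(0,1/\lambda']$. Each of these points is thus used by $G_t^\lambda$ independently with probability $\lambda'/\lambda$. Proposition~\ref{prop:thinning}~$i)$ gives $\E[G_t^\lambda\mid\mathcal G_{\lambda'}]=G_t^{\lambda'}$. The case $\lambda'=0$ is \eqref{eq:mean}. Point $ii)$ follows from Jensen's inequality.

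\smallskip\noindent\textit{Point $iii)$.}
Colour the points used by $G_t^{\lambda/r}$ independently and uniformly with $r$ colours. The colour classes are independent Poisson processes, and running the algorithm with rate $\lambda$ on each class gives $r$ independent copies of $G_t^\lambda$. Given the uncoloured points, each copy has expectation $G_t^{\lambda/r}$ by Proposition~\ref{prop:thinning}~$i)$. So does their average, and Jensen's inequality applies.

\smallskip\noindent\textit{Point $iv)$.}
Here $\err(F)=Z^TQZ$ for some $Q\succeq0$. One step maps the second moment matrix $\Sigma$ to $\Sigma+\lambda\mathcal A\Sigma+\lambda^2\mathcal C\Sigma$, where $\mathcal A\Sigma=-\mathcal S\Sigma-\Sigma\mathcal S^T$ and $\mathcal C\Sigma=\E[\mathcal S_\xi\Sigma\mathcal S_\xi^T]$. Averaging over $N$, the second moment of $Z_t^\lambda$ is $e^{t(\mathcal A+\lambda\mathcal C)}(Z_0Z_0^T)$. Now use the Dyson series
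\begin{equation}\label{eq:dyson}
e^{t(\mathcal A+\lambda\mathcal C)}=\sum_{k\geq0}\lambda^k\int_{0<t_1<\cdots<t_k<t}e^{(t-t_k)\mathcal A}\,\mathcal C\,e^{(t_k-t_{k-1})\mathcal A}\cdots\mathcal C\,e^{t_1\mathcal A}\,\rmd t_1\cdots\rmd t_k.
\end{equation}
The maps $\mathcal C$ and $e^{s\mathcal A}:\Sigma\mapsto e^{-s\mathcal S}\Sigma e^{-s\mathcal S^T}$ preserve positive semi-definiteness. Taking the trace against $Q$ gives non-negative coefficients, and the constant term is $\err(\hat F_t)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stopped}}
We begin with steps common to both theorems. Let $\|\cdot\|$ be $\|\cdot\|_n$ under Assumption~\ref{ass:symmetric}, and $\|u\|^2=u^TMu$ under Assumption~\ref{ass:kernel}. In both cases $S$ is self-adjoint for this norm and has its eigenvalues in $[0,1]$. In the second case this follows from $0\preceq M\mathbf KM\preceq\E[M_\xi\mathbf KM_\xi]\preceq M$.

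Set $J=I-n^{-1}1_n1_n^T$ and $\Pi_k=(I-\lambda S_{\xi_k})\cdots(I-\lambda S_{\xi_1})$. The residual vector after $k$ steps is $\Pi_kJY$, so that
\[
\hat F_k^\lambda-f=\bar\varepsilon_n1_n-\Pi_kJf+(I-\Pi_k)J\varepsilon.
\]
As $\bar\varepsilon_n$ and $J\varepsilon$ are centered and uncorrelated, the error $R(k)=\E\|\hat F_k^\lambda-f\|^2$ is
\begin{equation}\label{eq:risk}
R(k)=r_0+b(k)+v(k),\qquad b(k)=\E\|\Pi_kJf\|^2,\qquad v(k)=\E\|(I-\Pi_k)J\varepsilon\|^2,
\end{equation}
with $r_0=\E\|\bar\varepsilon_n1_n\|^2$. The same formula holds for $\hat F_t$, with $e^{-tS}$ in place of $\Pi_k$.

Let $A=I-\lambda S$, and let $D=\lambda(S_\xi-S)$ with $\xi$ independent of everything else. We have $\Pi_j=A^j-\sum_{k<j}A^{j-1-k}\lambda(S_{\xi_{k+1}}-S)\Pi_k$, and the summands are martingale differences. Therefore
\begin{align}
b(j)&=\|A^jJf\|^2+\sum_{k<j}\E\|A^{j-1-k}D\Pi_kJf\|^2,\label{eq:b}\\
v(j)&=\bar v(j)+\sum_{k<j}\E\|A^{j-1-k}D\Pi_kJ\varepsilon\|^2,\qquad\bar v(j)=\E\|(I-A^j)J\varepsilon\|^2.\label{eq:v}
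\end{align}
The eigenvalues of $A^2$ lie in $[x_0,1]$, where $x_0=(1-\lambda)^2$. Set $\rho_0=-\log(x_0)/(1-x_0)$. The logarithmic mean dominates the geometric mean, so $1\leq\rho_0\leq(1-\lambda)^{-1}$.

The next lemma says that a Poisson clock running slightly longer imitates $m$ deterministic steps.

\begin{lemma}\label{lem:poisson}
Let $m\geq1$ and $\rho\geq\rho_0$, and let $N$ be Poisson with mean $\rho m$. For $x\in[x_0,1]$ and $y\in[1-\lambda,1]$,
\[
\E[x^N]\leq x^m,\qquad\E\sum_{l<N}x^l\leq\rho\sum_{l<m}x^l,\qquad\E[(1-y^N)^2]\leq\Big(\rho^2+\frac\rho m\Big)(1-y^m)^2.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\E[x^N]=e^{-\rho m(1-x)}$ and $-\log x\leq\rho_0(1-x)$. Jensen's inequality gives $1-\E[x^N]\leq1-x^{\rho m}\leq\rho(1-x^m)$. This is the second bound when $x<1$, and the case $x=1$ is trivial. Finally,
\[
\mathrm{Var}[y^N]=\E[y^{2N}]\big(1-e^{-\rho m(1-y)^2}\big)\leq y^{2m}\rho m(1-y)^2\leq\frac\rho m(1-y^m)^2,
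\]
because $my^m(1-y)\leq1-y^m$. Adding $(1-\E[y^N])^2\leq\rho^2(1-y^m)^2$ gives the third bound.
\end{proof}

Fix $m$ and $\lambda'\leq\lambda$, and let $R^*(\lambda')$ be the optimally stopped error at rate $\lambda'$. We want to bound it in terms of $R(m)$. Since $R^*(\lambda')\leq R(0)$, we may assume that $m\geq1$ and $R(m)\leq R(0)$. Then \eqref{eq:b} gives $r_0+b(m)\geq x_0^mR(0)\geq x_0^mR(m)$, whence
\begin{equation}\label{eq:smallm}
v(m)/m\leq(1-x_0)R(m).
\end{equation}
From now on $N$ is Poisson with mean $\rho_0m$. Apply Theorem~\ref{thm:martingale}~$ii)$ conditionally on the noise, with $t=\rho_0m\lambda$. An infimum is at most an average, so
\begin{equation}\label{eq:reduction}
R^*(\lambda')\leq\E\|G_t^{\lambda'}-f\|^2\leq\E\|G_t^{\lambda}-f\|^2=\E[R(N)].
\end{equation}

Finally, $A$ is invertible, and \eqref{eq:b} shows that $b(j)\leq b_{\rm old}(j)+b_{\rm new}(j)$ for all $j\geq0$, where
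\begin{align*}
b_{\rm old}(j)&=\|A^jJf\|^2+\sum_{k<m}\E\|A^{j-1-k}D\Pi_kJf\|^2,\\
b_{\rm new}(j)&=\sum_{m\leq k<j}\E\|A^{j-1-k}D\Pi_kJf\|^2.
\end{align*}
Diagonalizing $A$, we see that $b_{\rm old}$ is a non-negative combination of sequences $x^j$ with $x\in[x_0,1]$. Also $b_{\rm old}(m)=b(m)$. Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:old}
\E[b(N)]\leq b(m)+\E[b_{\rm new}(N)].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
\textit{Point $i)$.} Since $S_\xi^2\preceq S_\xi$, every vector $u$ satisfies
\[
\|u\|^2-\E\|(I-\lambda S_\xi)u\|^2\geq\lambda(2-\lambda)\E\|S_\xi u\|^2\geq\lambda^{-1}\E\|Du\|^2.
\]
Hence $\E\|D\Pi_kJf\|^2\leq\lambda(b(k)-b(k+1))$. Summing over $k\geq m$ gives $b_{\rm new}(j)\leq\lambda b(m)$, and \eqref{eq:old} yields $\E[b(N)]\leq(1+\lambda)b(m)$.

We turn to $w=v-\bar v$. We have $\E[\Pi_kJ\Pi_k^T]=\mathcal T^k(J)$, where the map $\mathcal T(\Sigma)=\E[(I-\lambda S_\xi)\Sigma(I-\lambda S_\xi)]$ preserves the order $\preceq$. As $S_\xi$ commutes with $J$, we have $\mathcal T(J)\preceq J$, so the matrices $\mathcal T^k(J)$ decrease with $k$. Let $(e_i)$ be an orthonormal eigenbasis of $A$, with eigenvalues $y_i$. By \eqref{eq:v},
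\[
w(j)=\sum_i\sum_{k<j}y_i^{2(j-1-k)}\alpha_i(k),\qquad\alpha_i(k)=\E\langle De_i,\Pi_kJ\varepsilon\rangle^2,
\]
and each $\alpha_i$ is non-negative and non-increasing. It is thus a non-negative combination of the indicators $\mathbf 1\{k<k_0\}$, with $1\leq k_0\leq\infty$. Consequently $w$ is a non-negative combination of the sequences
\[
\phi(j)=\sum_{k<\min(j,k_0)}x^{j-1-k},\qquad x\in[x_0,1].
\]
If $k_0\leq m$, then $\phi(j)\leq x^{j-m}\phi(m)$ for all $j$. If $k_0>m$, then $\phi(j)\leq\sum_{l<j}x^l$ for all $j$, with equality at $j=m$. In both cases Lemma~\ref{lem:poisson} gives $\E[\phi(N)]\leq\rho_0\phi(m)$, so $\E[w(N)]\leq\rho_0w(m)$. The third bound of the lemma applies to $\bar v$. Using \eqref{eq:smallm}, we obtain
\[
\E[R(N)]\leq r_0+(1+\lambda)b(m)+\Big(\rho_0^2+\frac{\rho_0}m\Big)v(m)\leq\big(x_0^{-1}-\log x_0\big)R(m)\leq x_0^{-2}R(m).
\]
Together with \eqref{eq:reduction}, this proves $i)$.

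\smallskip\noindent\textit{Point $ii)$.} Given any $m$, take $t=\ell(\lambda)m\lambda$. For $\mu\in[0,1]$,
\[
e^{-t\mu}\leq(1-\lambda\mu)^m,\qquad1-e^{-t\mu}\leq\ell(\lambda)(1-e^{-m\lambda\mu})\leq\ell(\lambda)\big(1-(1-\lambda\mu)^m\big).
\]
We compare eigenvalue by eigenvalue, as \cite{AKT19} do for ridge regression. By \eqref{eq:risk}--\eqref{eq:v},
\begin{equation}\label{eq:limitbound}
\E\|\hat F_t-f\|^2\leq r_0+\|A^mJf\|^2+\ell(\lambda)^2\bar v(m)\leq\ell(\lambda)^2R(m).
\end{equation}

For sharpness, take $\sigma=1$ and a centered $f$ with $\|f\|_n=1$. Let $S$ be deterministic, with eigenvalue $1$ on $\mathrm{span}(1_n,f)$ and eigenvalue $\mu=[\sqrt n]/(n-2)$ on its orthogonal complement. At time $t=m\lambda$,
\[
nR(m)=O(1)+ne^{-2\ell(\lambda)t}+(n-2)\big(1-(1-\lambda\mu)^m\big)^2.
\]
The last term increases with $t$, and equals $t^2(1+o(1))$ for $t\leq\log n$. The second term is at most $1$ for $t\geq t_n=\log n/(2\ell(\lambda))$, and at least $n^s$ for $t\leq(1-s)t_n$. Hence $n\,\mse^*(\lambda)\sim t_n^2$. The same argument applies to $\lambda=0$, so the ratio tends to $\ell(\lambda)^2$.

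For the infimum, fix an orthonormal basis of the complement. Let $S_\xi$ be the projection on the span of $1_n$, $f$ and a uniformly chosen set of $[\sqrt n]$ basis vectors. The mean $S$ is unchanged, so $n\,\mse^*(0)=O(\log^2n)$. At rate $\lambda$, each basis vector selected at the first step contributes at least $\lambda^2/n$ to $v(m)$, for every $m\geq1$. As $R(0)\geq1$, we get $n\,\mse^*(\lambda)\geq\lambda^2[\sqrt n]$, and the ratio tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subsampling}]
Point $i)$ is \eqref{eq:limitbound}, whose proof only used that $S$ is self-adjoint with eigenvalues in $[0,1]$. For point $ii)$ we use a convolution inequality of the kind employed for the last iterate of stochastic gradient descent \citep{VPF21}.

Let $B=\mathbf K^{1/2}M\mathbf K^{1/2}$, which has the same eigenvalues as $S$. We have $A\mathbf K^{1/2}=\mathbf K^{1/2}(I-\lambda B)$, and $\mu(1-\lambda\mu)^{2l}\leq1/(1+2\lambda l)$ for $\mu\in[0,1]$. Hence
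\[
\|A^l\mathbf Kz\|^2=z^T\mathbf K^{1/2}B(I-\lambda B)^{2l}\mathbf K^{1/2}z\leq\frac{z^T\mathbf Kz}{1+2\lambda l}.
\]
For $z=(M_\xi-M)u$ we have $\E[z^T\mathbf Kz]\leq u^T\E[M_\xi\mathbf KM_\xi]u\leq\|u\|^2$, so that
\begin{equation}\label{eq:kappa}
\E\|A^lDu\|^2\leq\kappa_l\|u\|^2,\qquad\kappa_l=\frac{\lambda^2}{1+2\lambda l}.
\end{equation}
Set $\eta=\lambda\log(m+2)$, $\zeta=\lambda/m$ and $\kappa=\sum_{l\geq0}\kappa_le^{-\zeta l}$. Comparing with an integral split at $1/\zeta$ gives $\kappa\leq\lambda^2+\frac\lambda2(1+\log(1+2m))=O(\eta)$. Here and below the implied constants are universal and $\eta$ is small.

For $j\geq m$ we have $b_{\rm old}(j)\leq b(m)$ and $b_{\rm new}(j)\leq\sum_{m\leq k<j}\kappa_{j-1-k}b(k)$. By induction on $j\geq m$,
\begin{equation}\label{eq:new}
b(j)\leq\frac{e^{\zeta j}}{1-\kappa}\,b(m),\qquad b_{\rm new}(j)\leq\frac{\kappa e^{\zeta j}}{1-\kappa}\,b(m).
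\end{equation}

Next, let $v^0(j)=\bar v(j)+\sum_{l<j}\E\|A^lDJ\varepsilon\|^2$, which is non-decreasing in $j$. In \eqref{eq:v}, write $\Pi_kJ\varepsilon=J\varepsilon-(I-\Pi_k)J\varepsilon$. Minkowski's inequality and \eqref{eq:kappa} give
\begin{equation}\label{eq:minkowski}
\Big(\sqrt{v(j)}-\sqrt{v^0(j)}\Big)^2\leq\sum_{k<j}\kappa_{j-1-k}v(k).
\end{equation}
By induction, $v(j)\leq(1-\sqrt\kappa)^{-2}e^{\zeta j}v^0(j)$ for all $j$. Inserting this in \eqref{eq:minkowski} with $j=m$ gives $v^0(m)\leq(1+O(\sqrt\eta))v(m)$.

For a non-negative sequence $\phi$, we have $\E[e^{\zeta N}\phi(N)]=e^{\rho_0m(e^\zeta-1)}\E[\phi(N')]$, where $N'$ is Poisson with mean $\rho m$ and $\rho=\rho_0e^\zeta$. Both $\rho$ and the prefactor are $1+O(\lambda)$. Thus \eqref{eq:old} and \eqref{eq:new} give $\E[b(N)]\leq(1+O(\eta))b(m)$. Lemma~\ref{lem:poisson} gives $\E[v^0(N')]\leq(\rho^2+\rho/m)v^0(m)$, whence
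\[
\E[v(N)]\leq(1+O(\sqrt\eta))\Big(1+\frac1m\Big)v(m).
\]
By \eqref{eq:smallm}, $v(m)/m\leq2\lambda R(m)$. Therefore $\E[R(N)]\leq(1+O(\sqrt\eta))R(m)$, and \eqref{eq:reduction} completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:unstable}}
The learners are now deterministic. Write $t=m\lambda$ and $\psi(z)=(1-\lambda z)^m$, or $\psi(z)=e^{-tz}$ if $\lambda=0$. Formula~\eqref{eq:risk} does not require symmetry. Since $S1_n=1_n$, it shows that, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:det}
0\leq\mse-\|\psi(S)Jf\|_n^2-\frac{\sigma^2}n\|I-\psi(S)\|_F^2\leq\frac{\sigma^2}n.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
If there is no negative eigenvalue, Theorem~\ref{thm:symmetric} applies. Otherwise let $-c<0$ be the smallest eigenvalue, and let $f$ be a centered eigenvector with eigenvalue $\mu\in(0,1]$. By \eqref{eq:risk}, $\mse\asymp\psi(\mu)^2+\sigma^2\psi(-c)^2$, uniformly in $t$ and $\sigma$. We have $\psi(-c)=\psi(\mu)^{-s(\lambda)}$ with
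\[
s(\lambda)=\frac{\lambda^{-1}\log(1+\lambda c)}{-\lambda^{-1}\log(1-\lambda\mu)},\qquad s(0)=\frac c\mu.
\]
Optimizing over $t$ gives $\mse^*(\lambda)\asymp\sigma^{2/(1+s(\lambda))}$ as $\sigma\to0$. The numerator of $s$ strictly decreases and its denominator increases, so $s(\lambda')>s(\lambda)$. The ratio is therefore unbounded.
\end{proof}

We prepare the proof of Theorem~\ref{thm:exponent} by comparing $S$ with a convolution. The constants $C$, and those implied by $O$, $\gtrsim$ and $\asymp$, may depend on $K,p,\beta,\sigma,\lambda$ but not on $n,h,t$. We take $n$ large.

Let $V(r)$ be the volume of a ball of radius $r$ in $\mathbb T^p$, with $V(r)=0$ for $r<0$. Then $V(r)=\omega_pr^p$ for $0\leq r\leq1/2$, $V(r)\asymp r^p$ up to the diameter, and $V'(r)\leq p\omega_pr^{p-1}$. Moreover $V(|z|)$ is uniform on $[0,1]$ when $z$ is uniform on $\mathbb T^p$. Define a probability density on $\mathbb T^p$ by
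\[
W_h(z)=K(|z|/h)/Z_h\quad\text{for a) and b)},\qquad W_h(z)=q(1-V(|z|))^{q-1}\quad\text{for c)},
\]
where $Z_h\sim h^p$ is the normalizing constant. For small $h$ we have $W_h(z)\leq Ch^{-p}e^{-|z|/(Ch)}$. By dominated convergence, $h^pW_h(h\,\cdot)\to K(|\cdot|)$ in $L^1(\R^p)$ as $h\to0$, where $W_h$ is extended by zero outside $[-1/2,1/2)^p$.

Let $T_h$ be convolution by $W_h$ on $L^2(\mathbb T^p)$. Its eigenvalues are the Fourier coefficients $\hat W_h(j)\in[-c_h,1]$, $j\in\mathbb Z^p$, where $c_h=-\inf_j\hat W_h(j)\geq0$. The preceding facts give
\begin{equation}\label{eq:fourier}
|\hat W_h(j)-\hat W_h(j')|\leq Ch|j-j'|,\qquad\sup_j|\hat W_h(j)-\hat K(hj)|\to0,\qquad c_h\to c_K
\end{equation}
as $h\to0$. We fix $h_0\leq1/4$ so small that the bounds above hold for $h\leq h_0$. If $c_K>0$, we also require that $c_h\geq c_K/2$ and that the supremum in \eqref{eq:fourier} is at most $c_K/4$. By the Riemann--Lebesgue lemma, $-c_h$ is then attained at some $j_h\neq0$ with $|j_h|\leq C/h$.

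Set $a=\gamma(\lambda)/2$ and $\eta=n^{-a/(2p+4)}$. Let $\Omega_n$ be the event that, for every integer $Q\leq2\sqrt p\,n^{(1-a)/p}/\eta$, each cube of the grid of mesh $1/Q$ contains between $(1-\eta)nQ^{-p}$ and $(1+\eta)nQ^{-p}$ design points. Chernoff's bound gives $\mathbb P(\Omega_n^c)\leq n^C\exp(-n^{a/2}/C)$.

On $\Omega_n$, for $h\leq h_0$ with $nh^p\geq n^a$, take $Q=\lceil\sqrt p/(\eta h)\rceil$. Divide each cube into cells of equal volume, one for each design point that it contains. The cell $\mathsf C_i$ of $X_i$ satisfies $n|\mathsf C_i|=1+O(\eta)$, and $|x-X_i|\leq\eta h$ for $x\in\mathsf C_i$. The map $Uu=\sum_iu_i(n|\mathsf C_i|)^{-1/2}\mathbf 1_{\mathsf C_i}$ is an isometry from $(\R^n,\|\cdot\|_n)$ into $L^2(\mathbb T^p)$.

\begin{lemma}\label{lem:approx}
On $\Omega_n$, for $h\leq h_0$ with $nh^p\geq n^a$, we have $\|USU^*-T_h\|\leq C\eta$ in operator norm. Moreover $S_{ii}\asymp1/(nh^p)$ and $\sum_jS_{ij}|X_i-X_j|^s\leq C_sh^s$ for all $i$ and all $s>0$.
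\end{lemma}

\begin{proof}
Let $x\in\mathsf C_i$, $y\in\mathsf C_j$ and $r=|x-y|$, so that $|X_i-X_j|$ is within $2\eta h$ of $r$. We claim that
\begin{equation}\label{eq:envelope}
|nS_{ij}-W_h(x-y)|\leq\Gamma(x-y),\qquad nS_{ij}\leq Ch^{-p}e^{-r/(Ch)},
\end{equation}
for a function $\Gamma$ with $\int\Gamma=O(\eta)$. The operator $USU^*$ has kernel $(1+O(\eta))nS_{ij}$ on $\mathsf C_i\times\mathsf C_j$. The operator bound thus follows from \eqref{eq:envelope} by Young's inequality, and the moment bound follows by integrating in $y$.

For family a), let $K^\pm(s)=K((s\mp2\eta)_+)$. Then $K(|X_i-X_j|/h)$ lies between $K^-(r/h)$ and $K^+(r/h)$. The level sets of $K(|\cdot|)$ are balls and $K$ has exponential tails, so $\int_{\R^p}(K^+-K^-)(|z|)\,\rmd z=O(\eta)$. Integrating in $y$ gives $n^{-1}\sum_jK(|X_i-X_j|/h)=(1+O(\eta))Z_h$. This proves \eqref{eq:envelope} and the estimate of $S_{ii}$.

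For the other families, let $l$ be the rank of $X_j$ among the neighbours of $X_i$, the point $X_i$ having rank $1$. Almost surely there are no ties. The cells of the first $l$ neighbours cover the ball of radius $r-3\eta h$ around $X_i$, and they lie in the ball of radius $r+3\eta h$. Writing $V=V(r)$, we get
\[
|l/n-V|\leq C\eta(h^p+V).
\]

For family b), $nS_{ij}=(n/k)\mathbf 1\{l\leq k\}$ and $W_h(x-y)=(n/k)\mathbf 1\{V\leq k/n\}$. They differ only if $|V-k/n|\leq C\eta k/n$, which gives \eqref{eq:envelope}. Here $S_{ii}=1/k$.

For family c), $S_{ij}$ is the probability that the subsample contains $X_j$ and none of the $l-1$ closer points. That is,
\[
nS_{ij}=q\prod_{s=1}^{q-1}\Big(1-\frac{l-1}{n-s}\Big)_+.
\]
Since $q/n\leq\eta$, each factor is within $C\eta(V+1/q)$ of $1-V$ and is at most $e^{-V/2+1/q}$. Hence $nS_{ij}\leq Cqe^{-qV/2}$. Replacing the factors by $1-V$ one at a time shows that we can take $\Gamma=C\eta q(1+qV)e^{-qV/2}$, whose integral is $O(\eta)$. Here $S_{ii}=q/n$.
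\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
We work on $\Omega_n$ and set $h_*=n^{-1/(2\beta+p)}$ and $\delta=\psi(1)$. When $c_K>0$, the function $\vartheta$ is strictly decreasing, as in the proof of Proposition~\ref{prop:stability}. It remains to prove the convergence.

\smallskip\noindent\textit{Upper bound.} Take $h\asymp h_*$. We first show that
\begin{equation}\label{eq:higherorder}
\sup_{f\in\mathcal H^\beta}\|(I-S)^df\|_n=O_{\mathbb P}(h^\beta).
\end{equation}
Represent $X_j-X_i$ in $[-1/2,1/2)^p$. Let $\nu_i=\sum_jS_{ij}\delta_{X_j-X_i}$ be the corresponding mixture of Dirac masses, and let $\nu$ be its expectation over the design. By Lemma~\ref{lem:approx} and the bound on $\mathbb P(\Omega_n^c)$, the absolute moments of order $s$ of $\nu_i$ and $\nu$ are $O(h^s)$.

Delete a point $X_j$ with $j\neq i$, keeping the same weights by rank in families b) and c). Its weight $S_{ij}$ is redistributed to the other points, so each monomial moment $\int z^\alpha\,\rmd\nu_i$ changes by at most $2S_{ij}$. The $X_j-X_i$, $j\neq i$, are i.i.d.\ and $\sum_jS_{ij}^2\leq S_{ii}$. The Efron--Stein inequality thus bounds the variance of this moment by $4\E[S_{ii}]=O(h^{2\beta})$. Let $\tilde Tg=\int g(\cdot+z)\,\nu(\rmd z)$. A Taylor expansion of degree $d-1$ at each $X_i$ involves finitely many moments, and gives
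\[
\sup_{g\in\mathcal H^\beta}\|Sg-\tilde Tg\|_n=O_{\mathbb P}(h^\beta).
\]
We have $(I-\tilde T)^lf\in2^l\mathcal H^\beta$ and $\|S\|\leq2$. By telescoping, we may therefore replace $S$ by $\tilde T$ in \eqref{eq:higherorder}. Finally, $(I-\tilde T)^df$ is an average under $\nu^{\otimes d}$ of differences of order $d$, which are bounded by $C|z_1|\cdots|z_{d-1}||z_d|^{\beta-d+1}$. It is thus $O(h^\beta)$, which proves \eqref{eq:higherorder}.

Let $\Lambda=\psi(-c_h-C\eta)$. If $S'$ is a convex combination of $0$, $I$ and $S$, Lemma~\ref{lem:approx} gives $\|I-\lambda S'\|\leq1+\lambda(c_h+C\eta)$. Hence $\|\psi^{(l)}(S')\|\leq t^l\Lambda$, and this extends to $\lambda=0$ by taking limits. From $I-\psi(S)=-\int_0^1\psi'(uS)S\,\rmd u$ and $\|S\|_F^2\leq\tr(S)=O(h^{-p})$, we get
\[
n^{-1}\|I-\psi(S)\|_F^2=O(t^2\Lambda^2h^{2\beta}).
\]
If $\lambda=1$, take $m=d$. Then \eqref{eq:det} and \eqref{eq:higherorder} give $\mathcal R_n(1)=O_{\mathbb P}(h^{2\beta})$. If $\lambda<1$, use Taylor's formula
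\[
\psi(S)=\sum_{l<d}\frac{\psi^{(l)}(1)}{l!}(S-I)^l+\int_0^1\frac{(1-u)^{d-1}}{(d-1)!}\,\psi^{(d)}\big((1-u)I+uS\big)\,\rmd u\;(S-I)^d.
\]
As $|\psi^{(l)}(1)|\leq Ct^l\delta$ and $(S-I)J=S-I$, we obtain
\[
\sup_{f\in\mathcal H^\beta}\|\psi(S)Jf\|_n\leq C(1+t)^d\big(\delta+\Lambda\,O_{\mathbb P}(h^\beta)\big).
\]
Choose $t=O(\log n)$ such that $\delta\asymp h^{\beta/(1+\vartheta(\lambda))}$. Then $\Lambda=\delta^{-\vartheta(\lambda)+o(1)}$, and $\mathcal R_n(\lambda)\leq n^{-\gamma(\lambda)+o(1)}$ with probability tending to one.

\smallskip\noindent\textit{Lower bound when $\vartheta(\lambda)=0$.} This is the classical argument. There are $\asymp h_*^{-p}$ bumps $\varphi_k$ with disjoint supports such that $\sum_k\pm\varphi_k\in\mathcal H^\beta$ and, on $\Omega_n$, $\|\varphi_k\|_n^2\asymp1/n$. Let $e_k=\varphi_k/\|\varphi_k\|_n$. The error of any linear estimator $Y\mapsto HY$, averaged over the signs, is at least
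\[
\sum_k\Big(\|\varphi_k\|_n^2\,\|He_k-e_k\|_n^2+\frac{\sigma^2}n\|He_k\|_n^2\Big)\gtrsim\frac{h_*^{-p}}n=h_*^{2\beta}.
\]

\smallskip\noindent\textit{Lower bound when $c_K>0$ and $\lambda<1$.} Let $f_0\in\mathcal H^\beta$ be a fixed positive multiple of $\cos(2\pi x^{(1)})$. On $\Omega_n$ we have $\|Jf_0\|_n\geq\|Jf_0\|_\infty/2\gtrsim1$. We distinguish three cases.

\smallskip\noindent\textit{Case 1: $nh^p<n^a$.} The matrix $S$ is stochastic. If $t\leq1/5$, then $\|\psi(S)Jf_0-Jf_0\|_\infty\leq(e^t-1)\|Jf_0\|_\infty\leq\|Jf_0\|_\infty/4$, so the bias is bounded below.

Let $t>1/5$. We have $S_{ii}\gtrsim n^{-a}$; for family a) this follows from Lemma~\ref{lem:approx}, because $S_{ii}$ is non-increasing in $h$. Let $\mu_j$ be the complex eigenvalues of $S$ and $y_j=(1-|1-\mu_j|)_+$. Schur's inequality gives $\sum_j|\mu_j|^2\leq\|S\|_F^2\leq\tr(S)$, so
\[
2\sum_jy_j\geq\sum_j(1-|1-\mu_j|^2)=2\,\tr(S)-\sum_j|\mu_j|^2\geq\tr(S).
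\]
If $y_j>0$, then $|\psi(\mu_j)|\leq e^{-ty_j}$, whence $|1-\psi(\mu_j)|\geq(1-e^{-t})y_j$. Schur's inequality and the Cauchy--Schwarz inequality give
\[
n^{-1}\|I-\psi(S)\|_F^2\gtrsim(\tr(S)/n)^2\gtrsim n^{-2a}=n^{-\gamma(\lambda)}.
\]

\smallskip\noindent\textit{Case 2: $nh^p\geq n^a$ and $t\leq\log^2n$.} Here $t\eta\to0$. Since $\|S\|\leq1+C\eta$, we have $\|\psi(S)u\|_n\geq\psi(1+C\eta)\|u\|_n\geq\delta\|u\|_n/2$ for all $u$. The error at $f_0$ is thus $\gtrsim\delta^2$.

Let $\Lambda_h=\psi(-c_h)=\|\psi(T_h)\|$. If $\Lambda_h<8$, then $t$ is bounded, so $\delta\gtrsim1$ and we are done. Assume that $\Lambda_h\geq8$. Expanding the product, or the Dyson series if $\lambda=0$, we deduce from Lemma~\ref{lem:approx} that
\begin{equation}\label{eq:perturb}
\|\psi(USU^*)-\psi(T_h)\|\leq(e^{Ct\eta}-1)\Lambda_h=o(\Lambda_h).
\end{equation}

Let $g(x)=\sqrt2\cos(2\pi j_h\cdot x)$, and let $\mathbf g$ be its vector of values at the design points. Since $|j_h|\leq C/h$ and $\int g=0$, we have $h^\beta g/C\in\mathcal H^\beta$ and $\|UJ\mathbf g-g\|_{L^2}=O(\eta)$. Moreover $U\psi(S)=\psi(USU^*)U$ and $\psi(T_h)g=\Lambda_hg$. By \eqref{eq:perturb}, the squared bias at $h^\beta g/C$ is $\gtrsim\Lambda_h^2h^{2\beta}$.

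By \eqref{eq:fourier}, there are $\gtrsim(ht)^{-p}$ frequencies $j$ with $\hat W_h(j)\leq-c_h+1/(2t)$. They satisfy $\psi(\hat W_h(j))\geq\Lambda_h/2$. On the span of the corresponding exponentials, the operator $\psi(USU^*)-I=U(\psi(S)-I)U^*$ multiplies norms by at least $\Lambda_h/4$, again by \eqref{eq:perturb}. Hence $\|I-\psi(S)\|_F^2\gtrsim\Lambda_h^2(ht)^{-p}$. Altogether,
\[
\sup_{f\in\mathcal H^\beta}\mse\gtrsim(\log n)^{-2p}\max\Big\{\delta^2,\ \Lambda_h^2\Big(h^{2\beta}+\frac1{nh^p}\Big)\Big\}.
\]
If $h\geq1/\log n$, this is at least $n^{-o(1)}$. Otherwise $c_h=c_K+o(1)$, so $\Lambda_h=\delta^{-s}$ with $s=\vartheta(\lambda)+o(1)$, uniformly in $h$ and $t$. The maximum is then at least
\[
\max\{\delta^2,\delta^{-2s}h_*^{2\beta}\}\geq h_*^{2\beta/(1+s)}=n^{-\gamma(\lambda)+o(1)}.
\]

\smallskip\noindent\textit{Case 3: $nh^p\geq n^a$ and $t>\log^2n$.} We show that $S$ has an unstable eigenvalue. This needs an argument because $S$ need not be normal; see \cite{K75} for related bounds. Write $S=S_0+E$, where $S_0=U^*T_hU$ is symmetric and $\|E\|\leq C\eta$. Testing with $J\mathbf g$ shows that $S_0$ has an eigenvalue below $-c_K/3$.

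Let $s=\log^2n$. If $s_0,\ldots,s_k>0$ have sum $s$, H\"older's inequality for the Schatten norms of orders $s/s_i$ gives
\[
|\tr(e^{-s_0S_0}Ee^{-s_1S_0}\cdots Ee^{-s_kS_0})|\leq\|E\|^k\,\tr(e^{-sS_0}).
\]
Expanding $e^{-sS}$ as in \eqref{eq:dyson}, we obtain
\[
\tr(e^{-sS})\geq\big(2-e^{s\|E\|}\big)\tr(e^{-sS_0})\geq\tfrac12e^{sc_K/3}.
\]
Some eigenvalue $\mu$ of $S$ thus satisfies $|e^{-s\mu}|\geq e^{sc_K/3}/(2n)$, so its real part is at most $-c_K/4$. Then $|\psi(\mu)|\geq e^{t/C}$ exceeds every power of $n$. Hence $n^{-1}\|I-\psi(S)\|_F^2\geq n^{-1}|1-\psi(\mu)|^2\geq1$.

\smallskip
By \eqref{eq:det}, the three cases give $\mathcal R_n(\lambda)\geq n^{-\gamma(\lambda)-o(1)}$ on $\Omega_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
By Theorem~\ref{thm:exponent}, we must show that $c_K=0$ if and only if $p\leq2$, where $K(|z|)=\exp(-\omega_p|z|^p)$. For $p=1$ and $p=2$ this is a Laplace or a Gaussian kernel, whose Fourier transform is positive. Let $p\geq3$ and suppose that $\hat K\geq0$. As $K(|\cdot|)$ is continuous, bounded and integrable, with $K(0)=1$, it is then a characteristic function. Since $1-K(|z|)=o(|z|^2)$ at the origin, the corresponding distribution has zero second moment. This forces $K\equiv1$, a contradiction.
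\end{proof}

\end{document}
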